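\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tf}{\tilde f}
\newcommand{\dist}{\mathrm{dist}}

\title{A short convergence proof for truncated momentum methods in deterministically constrained stochastic nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns stochastic nonconvex optimization with deterministic constraints that satisfy an error bound with exponent $\theta\geq1$. Lu, Mei and Xiao showed that a single-loop penalty method reaches a point that is $\epsilon$-feasible on every sample path and $\epsilon$-stationary in expectation, using $\tO(\epsilon^{-\max\{\theta+2,2\theta\}})$ samples with truncated recursive momentum and $\tO(\epsilon^{-\max\{4,2\theta\}})$ samples with truncated Polyak momentum. We give a short, self-contained proof of both theorems. It rests on one inequality for an inexact projected gradient step, which holds for every step size and already contains the stationarity residual at the new point. Applied to the penalty term, the inequality gives feasibility. Applied to the whole penalty function and summed once, it gives stationarity. The algorithms, parameters and assumptions are unchanged, and our explicit bounds imply the original ones.
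\end{abstract}

\noindent\textbf{Keywords:} stochastic nonconvex optimization, quadratic penalty, error bound, recursive momentum, Polyak momentum

\section{Introduction}\label{intro}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x):=\E[\tf(x,\xi)]\qquad\text{s.t.}\qquad c(x)=0.
\end{equation}
Here $X\subseteq\rr^n$ is a nonempty closed convex set, the smooth map $c:\rr^n\to\rr^m$ is known exactly, and the possibly nonconvex function $f$ is accessed through sampled gradients $\nabla\tf(x,\xi)$.

When $c=0$, momentum methods solve \eqref{prob} with one sample per iteration. Up to logarithmic factors, Polyak momentum finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ iterations \cite{GRS}, and recursive momentum does so in $\mathcal O(\epsilon^{-3})$ iterations under mean-square smoothness \cite{CO,XX}. For general $c$, Shi, Wang and Wang \cite{SWW} combined recursive momentum with an augmented Lagrangian. Alacaoglu and Wright \cite{AW} combined it with the quadratic penalty function
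\[
Q_\rho:=f+\rho h,\qquad h:=\tfrac12\|c\|^2 .
\]
These works control the constraint violation in expectation, as do the recent penalty methods for difference-of-convex regularizers \cite{LCW} and for stochastic constraints \cite{CGR}.

Lu, Mei and Xiao \cite{LMX} obtained control on every sample path. They studied the iteration
\begin{equation}\label{step}
x_{k+1}=\Pi_X(x_k-\eta_kG_k),\qquad G_k=g_k+\rho_k\nabla h(x_k),
\end{equation}
where $g_k$ is a momentum estimate of $\nabla f(x_k)$ truncated to a ball. Their two theorems show that it finds an $\epsilon$-\emph{surely feasible stochastic stationary point} ($\epsilon$-SFSSP), that is, a random $x\in X$ such that, for some random multiplier $\lambda$,
\[
\|c(x)\|\leq\epsilon\ \text{ always},\qquad \E\big[\dist\big(0,\nabla f(x)+\nabla c(x)\lambda+\mcN_X(x)\big)\big]\leq\epsilon .
\]
Their proof, the only one we know of, has eleven lemmas. For each method it analyzes the step \eqref{step} three times: to get a nonlinear recursion for $h$, a descent estimate for $Q_{\rho_k}$, and a bound on the stationarity residual. As in \cite{GRS}, the last two are linked through a potential function. That function is then telescoped separately over the two halves of the run.

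We analyze the step once. Let $R_\phi(x)=\dist(0,\nabla\phi(x)+\mcN_X(x))$. If $\nabla\phi$ is $M$-Lipschitz and $x^+=\Pi_X(x-\eta(\nabla\phi(x)+u))$, then for every $\eta>0$ and every error $u$,
\begin{equation}\label{key}
\phi(x^+)+\frac{\eta}{2(1+\eta M)}R_\phi(x^+)^2\leq\phi(x)+\frac\eta2\|u\|^2+\Big(M-\frac1{2\eta}\Big)\|x^+-x\|^2 .
\end{equation}
The direction in \eqref{step} is a gradient plus an error in two ways:
\[
G_k=\nabla(\rho_kh)(x_k)+g_k=\nabla Q_{\rho_k}(x_k)+\big(g_k-\nabla f(x_k)\big).
\]
The first error is always bounded, so \eqref{key} gives sure feasibility. The second is small in mean square on average, so \eqref{key} gives expected stationarity. This has three benefits.
\begin{itemize}
\item The residual is part of \eqref{key}, and \eqref{key} is valid even while the step sizes are too large for descent. A single sum from the first iteration therefore bounds the residuals directly. We need no separate residual estimate and no bound on a potential function at the midpoint of the run.
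\item One argument covers both methods and all three parameter choices of \cite{LMX}. The momentum rule enters through one inequality, which is the same for the two rules.
\item We recover \cite[Theorems 1 and 2]{LMX} with their explicit constants, and with smaller leading factors. This also repairs one step in the original computation of those constants (Remark \ref{rem:storm}).
\end{itemize}

Several ingredients come from earlier work. Viewing \eqref{step} as an inexact projected gradient method for $h$, and proving feasibility before stationarity, are ideas of \cite{LMX}. An estimate similar to \eqref{key} appears for $h$ inside the proof of \cite[Lemma 1]{LMX}, but is not used there for $Q_\rho$. An unconstrained relative of \eqref{key}, with the gradient at the old point, is \cite[Lemma 2]{PAGE}. Reading a subgradient at the new point from the optimality condition of the step is standard; see \cite{Nes}. The error recursions for the momentum rules are essentially those of \cite{CO} and \cite[Lemma 1]{GRS}. The observation that they survive truncation, and the weight $i^\nu$ in Lemma \ref{l-storm}, are from \cite{LMX}.

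Subsection \ref{sec:notation} fixes the setting. Sections \ref{sec:storm} and \ref{sec:mm} state the results for the two methods and compare them with \cite{LMX}. The proofs are in Section \ref{sec:proof}, and Section \ref{sec:conclude} comments on their scope.

\subsection{Notation and standing assumption}\label{sec:notation}

Norms are Euclidean, $\Pi_\Omega$ is the projection onto a closed convex set $\Omega$, and $\mcN_X(x)$ is the normal cone of $X$ at $x$. We write $\nabla c$ for the transposed Jacobian, and call a map $M$-\emph{smooth} if its derivative is $M$-Lipschitz. Also, $t_+=\max\{t,0\}$, sums start at $i=1$, and $\tO$ hides logarithmic factors. The following assumption, taken from \cite{LMX}, is always in force.

\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item $Q_1^*:=\inf_{x\in X}Q_1(x)$ is finite.
\item Near $X$, the function $f$ is differentiable and $L_f$-Lipschitz, and the map $c$ is $L_c$-Lipschitz and $L_{\nabla c}$-smooth.
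\item For $x\in X$, $\E[\nabla\tf(x,\xi)]=\nabla f(x)$ and $\E\|\nabla\tf(x,\xi)-\nabla f(x)\|^2\leq\sigma^2$.
\item For $x\in X$, $\|c(x)\|\leq C_c$ and $R_h(x)\geq\gamma\|c(x)\|^\theta$, where $\gamma>0$ and $\theta\geq1$.
\end{enumerate}
\end{assumption}

Put
\[
L=L_c^2+C_cL_{\nabla c},\qquad \Gamma=2^\theta\gamma^2,\qquad \mcB=\{g\in\rr^n:\|g\|\leq L_f\}.
\]
Since $\nabla h=\nabla c\,c$, the function $h$ is $L$-smooth on $X$. For $x\in X$ and $\rho>0$ we have
\begin{equation}\label{basic}
\nabla f(x)\in\mcB,\qquad\|\nabla h(x)\|\leq C_cL_c,\qquad R_{\rho h}(x)^2\geq\Gamma\rho^2h(x)^\theta,
\end{equation}
where the last inequality uses that $\mcN_X(x)$ is a cone. Along a run of \eqref{step} we write
\[
\Delta=Q_1(x_1)-Q_1^*,\qquad u_k=g_k-\nabla f(x_k),\qquad d_k=x_{k+1}-x_k,
\]
and for $k\geq2$ we measure stationarity by
\[
r_k=R_{Q_{\rho_{k-1}}}(x_k)=\dist\big(0,\nabla f(x_k)+\rho_{k-1}\nabla c(x_k)c(x_k)+\mcN_X(x_k)\big).
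\]
The samples $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. The index $\iota_k$ is uniform on $\{\lceil k/2\rceil+1,\dots,k\}$ and independent of them. The bounds in \cite{LMX} contain the random quantity $\|u_1\|^2$, so we take expectations along the run conditionally on $\xi_1$. Averaging over $\xi_1$ gives the unconditional bounds, with $\sigma^2$ in place of $\|u_1\|^2$.

\section{The method with truncated recursive momentum for problem \eqref{prob}}\label{sec:storm}

This section treats the first method of \cite{LMX}, which is analyzed under mean-square smoothness.

\begin{algorithm}[H]
\caption{Truncated recursive momentum \cite[Algorithm 1]{LMX}}\label{alg1}
\begin{algorithmic}[1]
\STATE Choose $x_1\in X$ and let $g_1=\Pi_\mcB(\nabla\tf(x_1,\xi_1))$.
\FOR{$k=1,2,\dots$}
\STATE Compute $x_{k+1}$ by \eqref{step}.
\STATE $g_{k+1}=\Pi_\mcB\big(\nabla\tf(x_{k+1},\xi_{k+1})+(1-\alpha_k)(g_k-\nabla\tf(x_k,\xi_{k+1}))\big)$.
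\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{a-storm}
For some $\ell\geq0$ and all $x,y\in X$, $\E\|\nabla\tf(x,\xi)-\nabla\tf(y,\xi)\|^2\leq\ell^2\|x-y\|^2$.
\end{assumption}

By Jensen's inequality, $f$ is then $\ell$-smooth on $X$. The following theorem is proved in Subsection \ref{sec:proof-storm}.

\begin{thm}\label{thm:storm}
Under Assumptions \ref{a1} and \ref{a-storm}, fix $\nu\in[1/3,1/2]$ and run Algorithm \ref{alg1} with
\[
\rho_k=k^\nu,\qquad\eta_k=\frac{k^{-\nu}}{4\log(k+2)},\qquad\alpha_k=k^{-2\nu}.
\]
Let the integer $K$ and the number $C$ satisfy
\begin{equation}\label{KC1}
K\geq\max\big\{e^2,\ e^{2L},\ e^{2\ell^2},\ (32\theta/\Gamma)^{2\theta}\big\},\qquad
C\geq\max\big\{1,\ K^{2\nu/\theta}C_c^2/2,\ 4L_f^2/\Gamma\big\}.
\end{equation}
Then $\|c(x_k)\|^2\leq2Ck^{-2\nu/\theta}$ for all $k\geq1$ on every sample path. For all $k\geq2K$ we have $\|c(x_{\iota_k})\|^2\leq2C(k/2)^{-2\nu/\theta}$ and
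\begin{align}
\E[r_{\iota_k}^2]\leq\frac{24\log(k+1)}{(k-1)^{1-\nu}}\bigg(&\Delta+\frac{\|u_1\|^2}8+\Big(\frac{3\sigma^2}8+\frac C2\max\{1,k^{\nu-2\nu/\theta}\}\Big)(1+\log k)\nonumber\\
&+\frac3{16}K^{1/2}\Big(L+\frac{\ell^2}2\Big)\big(L_f^2+C_c^2L_c^2K\big)\bigg).\label{bound1}
\end{align}
\end{thm}

\begin{rem}\label{rem:storm}
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{thm:storm} contains \cite[Theorem 1]{LMX}. There $\ell$ is called $\bar L_{\nabla f}$, the exponent $\nu=\min\{\hat\theta/(\hat\theta+2),1/2\}$ with $\hat\theta\geq1$ lies in $[1/3,1/2]$, and the constants are
\begin{align*}
K&=\Big\lceil\max\Big\{(2\ell)^{1/\nu},\,e^{6\cdot2^{\nu/2}\ell^2},\,e^{2L},\,e^{2\theta},\,\big(64\log(e^{2\theta}+2)/(e\Gamma)\big)^{2\theta}\Big\}\Big\rceil,\\
C&=\max\big\{1,\,K^{2\nu/\theta}C_c^2/2,\,8L_f^2/\Gamma\big\}.
\end{align*}
They satisfy \eqref{KC1} because $64\cdot2\theta/e\geq32\theta$. The bound on $\|c(x_{\iota_k})\|^2$ in \cite{LMX} is the one above, and the bound on $\E[r_{\iota_k}^2]$ is
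\begin{align}
\frac{102\log(k+1)}{(k-1)^{1-\nu}}\bigg(&\Delta+\frac{\|u_1\|^2}{2\log3}+\Big(\frac{3\sqrt2\sigma^2}{2\log3}+\frac C2\max\{1,k^{\nu-2\nu/\theta}\}\Big)(1+\log k)\nonumber\\
&+\frac{1+\log K}{16}\big(\ell+K^{1/2}(L+6\ell^2)\big)\big(L_f^2+C_c^2L_c^2K\big)+\frac{C_c^2}2(K^\nu-1)\bigg).\label{old1}
\end{align}
Since $1+\log K\geq3$, this dominates \eqref{bound1} term by term. It also dominates the unconditional form of \eqref{bound1}, because $\frac18+\frac38\leq\frac{3\sqrt2}{2\log3}$.
\item The derivation of \eqref{old1} in \cite{LMX} uses $\sum_{i<K}\eta_i^2\leq(1+\log K)/16$, which fails for fixed $\nu<1/2$ and large $K$. This does not affect the rate, and (i) shows that \eqref{old1} is correct as stated.
\end{enumerate}
\end{rem}

Since $\nu\leq1/2$, both bounds at $x_{\iota_k}$ in Theorem \ref{thm:storm} are $\tO(k^{-\min\{1-\nu,\,2\nu/\theta\}})$. Together with $(\E[r_{\iota_k}])^2\leq\E[r_{\iota_k}^2]$, this gives the complexity of the method, which draws one sample per iteration.

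\begin{coro}
In the setting of Theorem \ref{thm:storm}, $x_{\iota_k}$ is an $\epsilon$-SFSSP for all $k\geq T$, where $T=\tO(\epsilon^{-\max\{2/(1-\nu),\,\theta/\nu\}})$. The choices $\nu=\min\{\theta/(\theta+2),1/2\}$, $\nu=1/3$ and $\nu=1/2$ give $\tO(\epsilon^{-\max\{\theta+2,2\theta\}})$, $\tO(\epsilon^{-3\theta})$ and $\tO(\epsilon^{-\max\{4,2\theta\}})$, respectively.
\end{coro}

\section{The method with truncated Polyak momentum for problem \eqref{prob}}\label{sec:mm}

The second method of \cite{LMX} changes the update of $g_k$ and requires smoothness only of the mean $f$.

\begin{algorithm}[H]
\caption{Truncated Polyak momentum \cite[Algorithm 2]{LMX}}\label{alg2}
\begin{algorithmic}[1]
\STATE Choose $x_1\in X$ and let $g_1=\Pi_\mcB(\nabla\tf(x_1,\xi_1))$.
\FOR{$k=1,2,\dots$}
\STATE Compute $x_{k+1}$ by \eqref{step}.
\STATE $g_{k+1}=\Pi_\mcB\big((1-\alpha_k)g_k+\alpha_k\nabla\tf(x_{k+1},\xi_{k+1})\big)$.
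\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{a-mm}
For some $\ell\geq0$, $f$ is $\ell$-smooth on $X$.
\end{assumption}

The next theorem is proved in Subsection \ref{sec:proof-mm}.

\begin{thm}\label{thm:mm}
Under Assumptions \ref{a1} and \ref{a-mm}, run Algorithm \ref{alg2} with $\alpha_k=k^{-1/2}$.
\begin{enumerate}[label=(\roman*)]
\item Let $\theta<2$, $\rho_k=k^{\theta/4}$ and $\eta_k=k^{-1/2}/\log(k+2)$. Let the integer $K$ and the number $C$ satisfy
\begin{align*}
K&\geq\max\big\{e^2,\ 64\ell^2,\ e^{8\ell^2},\ (8L)^{4/(2-\theta)},\ (4/\Gamma)^{4/(2-\theta)}\big\},\\
C&\geq\max\big\{1,\ K^{1/2}C_c^2/2,\ 4L_f^2/\Gamma\big\}.
\end{align*}
Then $\|c(x_k)\|^2\leq2Ck^{-1/2}$ for all $k\geq1$ on every sample path. For all $k\geq2K$ we have $\|c(x_{\iota_k})\|^2\leq2C(k/2)^{-1/2}$ and
\begin{align}
\E[r_{\iota_k}^2]\leq\frac{6\log(k+1)}{(k-1)^{1/2}}\bigg(&\Delta+\frac{\|u_1\|^2}2+\frac{3\sigma^2}2(1+\log k)+\frac{\theta(6-\theta)}{4(2-\theta)}C\nonumber\\
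&+2(1+\log K)\big(\ell+K^{\theta/4}L+K^{1/2}\ell^2\big)\big(L_f^2+C_c^2L_c^2K^{\theta/2}\big)\bigg).\label{bound2}
\end{align}
\item For any $\theta\geq1$, let $\rho_k$, $\eta_k$, $K$ and $C$ be as in Theorem \ref{thm:storm} with $\nu=1/2$. Then all conclusions of that theorem hold.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem \ref{thm:mm} contains \cite[Theorem 2]{LMX}, where $\ell$ is called $L_{\nabla f}$. Both comparisons below hold for the conditional and the unconditional form of our bounds.
\begin{enumerate}[label=(\roman*)]
\item In part (i), the constants $K$ and $C$ of \cite{LMX} are the two maxima above (the first rounded up), with $4/\Gamma$ replaced by $2^{2+\theta/2}\log(e^2+2)/(e\Gamma)$ in $K$ and by $2^{2+\theta/2}/\Gamma$ in $C$. They are admissible because $2\sqrt2>e$. The stationarity bound there is
\begin{align*}
\frac{51\log(k+2)}{2(k-1)^{1/2}}\bigg(&\Delta+\|u_1\|^2+\sigma^2(1+\log k)+\frac{\theta(6-\theta)}{4(2-\theta)}C+\frac{C_c^2}2(K^{\theta/4}-1)\\
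&+(1+\log K)\big(\ell+K^{\theta/4}L+2K^{1/2}\ell^2\big)\big(L_f^2+C_c^2L_c^2K^{\theta/2}\big)\bigg).
\end{align*}
The bracket in \eqref{bound2} is at most twice this bracket, and $2\cdot6<51/2$.
\item In part (ii), the constants of \cite{LMX} are those of Remark \ref{rem:storm} with $\nu=1/2$ and with $e^{2\ell^2}$ as the second entry in $K$, so \eqref{KC1} holds. The bound there is \eqref{old1} with $\log(k+2)$ for $\log(k+1)$, with $2\ell^2$ for $6\ell^2$, and with coefficient $1$ on $\|u_1\|^2$ and $\sigma^2$. It again dominates \eqref{bound1}.
\end{enumerate}
\end{rem}

As in Section \ref{sec:storm}, the complexity can be read off from the bounds.

\begin{coro}
In the setting of Theorem \ref{thm:mm}, $x_{\iota_k}$ is an $\epsilon$-SFSSP for all $k\geq T$, where $T=\tO(\epsilon^{-4})$ in case (i) and $T=\tO(\epsilon^{-\max\{4,2\theta\}})$ in case (ii).
\end{coro}

\section{Proof of the main results}\label{sec:proof}

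In all three cases of Theorems \ref{thm:storm} and \ref{thm:mm}, $f$ is $\ell$-smooth on $X$, the iterates follow \eqref{step} with $\|g_k\|\leq L_f$, and
\[
\rho_k=k^\mu,\qquad\eta_k=\frac{\beta k^{-\nu}}{\log(k+2)},\qquad K\geq8,\qquad C\geq\max\big\{1,\ K^pC_c^2/2,\ 4L_f^2/\Gamma\big\},
\]
where $\beta>0$, $0<\mu\leq\nu\leq1/2$ and $p:=2\mu/\theta\leq1$. We work in this common setting. The function $Q_{\rho_k}$ is smooth with constant $M_k:=\ell+\rho_kL$. The lower bounds on $K$ in the theorems are chosen so that
\begin{equation}\label{cond}
\kappa_k:=M_k+\beta\ell^2k^\nu-\frac1{2\eta_k}\leq0\qquad\text{and}\qquad\frac{8p\rho_k}{\eta_kk^{p+1}}\leq\Gamma\qquad\text{for all }k\geq K,
\end{equation}
as we check in the proof of each theorem. Note that $\kappa_k\leq0$ implies $\eta_kM_k\leq1/2$.

\subsection{Proof of the result in Section \ref{sec:storm}}\label{sec:proof-storm}

We begin with the one-step inequality. Of the four lemmas in this subsection, only Lemma \ref{l-storm} depends on the momentum rule.

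\begin{lemma}\label{l-key}
Let $\phi$ be $M$-smooth on $X$, and let $x^+=\Pi_X(x-\eta(\nabla\phi(x)+u))$ with $x\in X$, $u\in\rr^n$ and $\eta>0$. Then \eqref{key} holds. If $\eta M\leq1/2$, the coefficient of $R_\phi(x^+)^2$ in \eqref{key} is at least $\eta/3$ and the last term is nonpositive.
\end{lemma}

\begin{proof}
Put $d=x^+-x$ and $w=-u-d/\eta$. The optimality condition of the projection is $w-\nabla\phi(x)\in\mcN_X(x^+)$. By smoothness and the Cauchy--Schwarz inequality, it gives
\[
R_\phi(x^+)^2\leq\big(\|w\|+M\|d\|\big)^2\leq(\eta^{-1}+M)\big(\eta\|w\|^2+M\|d\|^2\big).
\]
Since $x\in X$, it also gives $\langle\nabla\phi(x),d\rangle\leq\langle w,d\rangle$. Using smoothness and expanding $\|u\|^2=\|w+d/\eta\|^2$, we get
\[
\phi(x^+)-\phi(x)\leq\langle w,d\rangle+\frac M2\|d\|^2=\frac\eta2\|u\|^2+\Big(M-\frac1{2\eta}\Big)\|d\|^2-\frac12\big(\eta\|w\|^2+M\|d\|^2\big).
\]
The two displays together are \eqref{key}. The last assertion is immediate.
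\end{proof}

Taking $\phi=\rho_kh$ shows that $h(x_k)$ can never cross the curve $Ck^{-p}$.

\begin{lemma}\label{l-feas}
If \eqref{cond} holds, then $h(x_k)\leq Ck^{-p}$ for all $k\geq1$ on every sample path.
\end{lemma}

\begin{proof}
For $k\leq K$ the bound follows from $h\leq C_c^2/2\leq CK^{-p}$. Suppose it first fails at index $k+1$, where $k\geq K$. Then $\rho_k^2h(x_{k+1})^\theta\geq C^\theta(k/(k+1))^{2\mu}\geq3C/4$. Apply Lemma \ref{l-key} with $\phi=\rho_kh$, $u=g_k$ and $M=\rho_kL\leq1/(2\eta_k)$. By \eqref{basic} and $L_f^2\leq\Gamma C/4$,
\[
\rho_k\big(h(x_k)-h(x_{k+1})\big)\geq\frac{\eta_k}3\Gamma\rho_k^2h(x_{k+1})^\theta-\frac{\eta_k}2L_f^2\geq\frac{\eta_k\Gamma C}8\overset{\eqref{cond}}{\geq}\rho_kCpk^{-p-1}.
\]
Hence $h(x_{k+1})\leq C(k^{-p}-pk^{-p-1})\leq C(k+1)^{-p}$ by convexity of $t^{-p}$, a contradiction.
\end{proof}

The next lemma bounds the gradient errors in terms of the step lengths. For each $i$, the vectors $u_i$ and $d_i$ are bounded, so the expectations below are finite.

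\begin{lemma}\label{l-storm}
In the setting of Theorem \ref{thm:storm}, for all $k\geq2$,
\begin{equation}\label{track}
\sum_{i<k}i^{-\nu}\E\|u_i\|^2\leq\|u_1\|^2+3\sigma^2(1+\log k)+2\ell^2\sum_{i<k}i^\nu\E\|d_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z(x)=\nabla\tf(x,\xi_{i+1})-\nabla f(x)$. Since $\Pi_\mcB$ is nonexpansive and fixes $\nabla f(x_{i+1})$,
\[
\|u_{i+1}\|\leq\big\|(1-\alpha_i)u_i+(1-\alpha_i)\big(z(x_{i+1})-z(x_i)\big)+\alpha_iz(x_{i+1})\big\| .
\]
Given $\xi_1,\dots,\xi_i$, the vectors $u_i$, $x_i$ and $x_{i+1}$ are fixed, while $z(x_{i+1})-z(x_i)$ and $z(x_{i+1})$ have mean zero and second moments at most $\ell^2\|d_i\|^2$ and $\sigma^2$. Therefore
\[
\E\|u_{i+1}\|^2\leq(1-\alpha_i)^2\big(\E\|u_i\|^2+2\ell^2\E\|d_i\|^2\big)+2\alpha_i^2\sigma^2 .
\]
Multiply by $(i+1)^\nu$. Since $\alpha_i\geq1/i$, we have $(i+1)^\nu\leq i^\nu(1+\alpha_i)$, and so $(i+1)^\nu(1-\alpha_i)^2\leq i^\nu(1-\alpha_i)=i^\nu-i^{-\nu}$. Also $2(i+1)^\nu\alpha_i^2\leq2\sqrt2\,i^{-3\nu}\leq3/i$. Thus
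\[
(i+1)^\nu\E\|u_{i+1}\|^2\leq(i^\nu-i^{-\nu})\E\|u_i\|^2+2\ell^2i^\nu\E\|d_i\|^2+3\sigma^2/i ,
\]
and summing over $i<k$ gives \eqref{track}.
\end{proof}

Taking $\phi=Q_{\rho_i}$ in Lemma \ref{l-key} now bounds the residuals.

\begin{lemma}\label{l-stat}
Let $k\geq2K$. If \eqref{cond} and \eqref{track} hold, then
\begin{align*}
\frac{(k-1)\eta_{k-1}}6\,\E[r_{\iota_k}^2]\leq{}&\Delta+\frac\beta2\big(\|u_1\|^2+3\sigma^2(1+\log k)\big)+\mu C\sum_{i<k}i^{\mu-p-1}\\
&+2\big(L_f^2+C_c^2L_c^2K^{2\mu}\big)\sum_{i<K}(\kappa_i)_+\eta_i^2 .
\end{align*}
\end{lemma}

\begin{proof}
Apply \eqref{key} to step $i$ with $\phi=Q_{\rho_i}$, $u=u_i$ and $M=M_i$, and sum over $i<k$. By Lemma \ref{l-feas} and concavity of $t^\mu$, replacing $Q_{\rho_i}(x_{i+1})$ by $Q_{\rho_{i+1}}(x_{i+1})$ costs $(\rho_{i+1}-\rho_i)h(x_{i+1})\leq\mu Ci^{\mu-p-1}$. The function values then telescope to $Q_1(x_1)-Q_{\rho_k}(x_k)\leq\Delta$. As $\eta_i\leq\beta i^{-\nu}$, we obtain
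\[
\sum_{i<k}\frac{\eta_i\,r_{i+1}^2}{2(1+\eta_iM_i)}\leq\Delta+\mu C\sum_{i<k}i^{\mu-p-1}+\frac\beta2\sum_{i<k}i^{-\nu}\|u_i\|^2+\sum_{i<k}\Big(M_i-\frac1{2\eta_i}\Big)\|d_i\|^2 .
\]
Take expectations and insert \eqref{track}. The coefficient of $\E\|d_i\|^2$ becomes $\kappa_i$, which is nonpositive for $i\geq K$. For $i<K$, nonexpansiveness of $\Pi_X$ and \eqref{basic} give $\|d_i\|^2\leq\eta_i^2\|G_i\|^2\leq2\eta_i^2(L_f^2+C_c^2L_c^2K^{2\mu})$. This yields the claimed right-hand side.

On the left, keep only the terms with $\lceil k/2\rceil\leq i<k$. There are at least $(k-1)/2$ of them, and $\E[r_{\iota_k}^2]$ is the average of $\E[r_{i+1}^2]$ over these $i$. Each has $i\geq K$, so its weight is at least $\eta_i/3\geq\eta_{k-1}/3$.
\end{proof}

It remains to substitute the parameters. For $k\geq8$ and $s>0$, the inequalities $k+2\leq k^{4/3}$, $\log t\leq t/e$ and $8<3e$ give
\begin{equation}\label{log}
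\log(k+2)\leq\tfrac{8s}3\log\big(k^{1/(2s)}\big)\leq s\,k^{1/(2s)} .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:storm}}]
Here $\mu=\nu$, $\beta=1/4$ and $p=2\nu/\theta$. Put $A=L+\ell^2/2$, so that $A\leq\frac34\log K$ by \eqref{KC1}. Since $\ell\leq1+\ell^2/4\leq i^\nu(\log(i+2)+\ell^2/4)$,
\[
\kappa_i=\ell+i^\nu\big(L+\ell^2/4-2\log(i+2)\big)\leq i^\nu\big(A-\log(i+2)\big).
\]
Hence $\kappa_i\leq0$ already for $i\geq K^{3/4}$. Next, $2\nu-p\leq1-1/\theta$, so for $k\geq K$, \eqref{log} with $s=\theta$ gives
\[
\frac{8p\rho_k}{\eta_kk^{p+1}}=32p\,k^{2\nu-p-1}\log(k+2)\leq32\theta k^{-1/(2\theta)}\leq\Gamma .
\]
Thus \eqref{cond} holds, and the feasibility bounds follow from Lemma \ref{l-feas} and $\iota_k>k/2$. By Lemma \ref{l-storm}, Lemma \ref{l-stat} applies. It gives \eqref{bound1}, because
\[
\sum_{i<k}i^{\nu-p-1}\leq\max\{1,k^{\nu-p}\}(1+\log k),\qquad
\sum_{i<K}(\kappa_i)_+\eta_i^2\leq\frac A{16}\sum_{i\leq K^{3/4}}i^{-1/3}\leq\frac{3A}{32}K^{1/2}.\qedhere
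\]
\end{proof}

\subsection{Proof of the result in Section \ref{sec:mm}}\label{sec:proof-mm}

Lemmas \ref{l-key}, \ref{l-feas} and \ref{l-stat} apply as they stand, so only Lemma \ref{l-storm} needs a counterpart.

\begin{lemma}\label{l-mm}
In the setting of Theorem \ref{thm:mm}, \eqref{track} holds with $\nu=1/2$ for all $k\geq2$.
\end{lemma}

\begin{proof}
Let $z$ be as in the proof of Lemma \ref{l-storm}, and let $\delta_i=\nabla f(x_i)-\nabla f(x_{i+1})$, so that $\|\delta_i\|\leq\ell\|d_i\|$. Nonexpansiveness of $\Pi_\mcB$ gives
\[
\|u_{i+1}\|\leq\|(1-\alpha_i)(u_i+\delta_i)+\alpha_iz(x_{i+1})\| .
\]
Given $\xi_1,\dots,\xi_i$, the first summand is fixed and the second has mean zero. By convexity of $\|\cdot\|^2$, we have $\|(1-\alpha_i)(u_i+\delta_i)\|^2\leq(1-\alpha_i)\|u_i\|^2+\|\delta_i\|^2/\alpha_i$. With $\alpha_i=i^{-1/2}$ this gives
\[
\E\|u_{i+1}\|^2\leq(1-i^{-1/2})\E\|u_i\|^2+\ell^2i^{1/2}\E\|d_i\|^2+\sigma^2/i .
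\]
Summing over $i<k$ proves \eqref{track}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:mm}}]
(i) Here $\mu=\theta/4$, $\nu=p=1/2$ and $\beta=1$. For $k\geq K$, the lower bounds on $K$ and \eqref{log} with $s=1$ give
\begin{gather*}
k^{-1/2}\kappa_k=\ell k^{-1/2}+Lk^{(\theta-2)/4}+\ell^2-\tfrac12\log(k+2)\leq\tfrac18+\tfrac18-\tfrac38\log K<0,\\
\frac{8p\rho_k}{\eta_kk^{p+1}}=4k^{\theta/4-1}\log(k+2)\leq4k^{(\theta-2)/4}\leq\Gamma .
\end{gather*}
So \eqref{cond} holds, and Lemma \ref{l-feas} gives the feasibility bounds. Lemmas \ref{l-stat} and \ref{l-mm} give \eqref{bound2}, because $\eta_i^2\leq1/i$ and
\[
\sum_{i<k}i^{\theta/4-3/2}\leq1+\frac4{2-\theta}=\frac{6-\theta}{2-\theta},\qquad
\sum_{i<K}\frac{(\kappa_i)_+}{i}\leq\big(\ell+K^{\theta/4}L+K^{1/2}\ell^2\big)(1+\log K).
\]

(ii) The proof of Theorem \ref{thm:storm} uses the momentum rule and Assumption \ref{a-storm} only through $\|g_k\|\leq L_f$, the $\ell$-smoothness of $f$, and \eqref{track}. The first two hold here, and Lemma \ref{l-mm} supplies the third with $\nu=1/2$.
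\end{proof}

\section{Concluding remarks}\label{sec:conclude}

The sure feasibility and the expected stationarity established in \cite{LMX} both follow from inequality \eqref{key}, applied to two decompositions of the same search direction. The proof also shows what each conclusion needs from the gradient estimator. Feasibility needs only $\|g_k\|\leq L_f$, and stationarity needs \eqref{track} in addition. Any other estimator with these two properties therefore satisfies the same bounds.

The constraints enter only through the $L$-smoothness of $h$, the bounds $0\leq h\leq C_c^2/2$, and \eqref{basic}. The argument thus applies unchanged to any penalty term with these properties. This covers the extension to inequality constraints indicated in \cite[Section 5]{LMX}.

\end{document}
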